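# How Many Aggregates Does a Precedence Constrained Linear Program Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bienstock and Zuckerberg showed that a precedence constrained LP with $q$ side constraints loses nothing when its nodes are merged into $q+2$ suitable aggregates. Those aggregates depend on the right hand side. We ask how many are needed if one aggregation must serve all right hand sides. We require exact feasibility, allow a loss of $\epsilon\|c\|_1$ in the objective, and exclude right hand sides that lack a fixed relative amount of slack.

For one capacity constraint, nested pits give $O(\epsilon^{-1/2})$ aggregates. We prove that for two capacity constraints the worst case is $2^{\Theta(\epsilon^{-2/3})}$, and that for a fixed number $q$ of side constraints with arbitrary signs it is $2^{\Theta(\epsilon^{-q/2})}$. With two capacities, $\Theta(\epsilon^{-2/3})$ sequences of nested pits are sufficient and, in the worst case, necessary. For three or more capacities we determine the exponent to within $1/4$.

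## 1 Introduction

### 1.1 Background

#### 1.1.1 Problem Definition

An *instance* consists of a directed graph $G=(\mathcal N,\mathcal A)$, an objective $c\neq0$, and a matrix $D$ with nonzero rows $D^1,\dots,D^q$. Write

$$X=\{x\in[0,1]^{\mathcal N}: x_i\le x_j\ \ \forall (i,j)\in\mathcal A\},\qquad z(d)=\max\{c^Tx: x\in X,\ Dx\le d\}.$$

This is the General Precedence Constrained Problem of [BZ15], in inequality form. If $(i,j)\in\mathcal A$ we say that $i$ *requires* $j$. The vertices of $X$ are the incidence vectors of the *closures*, the node sets that contain everything their members require. If $D\ge0$ we call the side constraints *capacities*.

Given a partition $\Pi$ of $\mathcal N$, let $z_\Pi(d)$ be the optimal value when $x$ must also be constant on each part. It is $-\infty$ if that problem is infeasible. Throughout, $q$ and a number $\kappa\in(0,1)$ are fixed, and hidden constants depend on them alone.

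**Definition 1 : Universal Aggregation.** *A right hand side $d$ is admissible if some $x^0\in X$ satisfies $D^jx^0\le d_j-\kappa\|D^j\|_1$ for all $j$. A partition $\Pi$ is $\epsilon$-universal if*

$$z_\Pi(d)\ \ge\ z(d)-\epsilon\|c\|_1\quad\text{for every admissible } d.$$

*Let $\mathrm{agg}_q(\epsilon)$ be the least $k$ such that every instance with $q$ side constraints has an $\epsilon$-universal partition with at most $k$ parts. Define $\mathrm{agg}^+_q(\epsilon)$ in the same way for instances with $D\ge0$.*

For capacities, admissibility just says that each capacity is at least a fraction $\kappa$ of the total demand for it.

#### 1.1.2 Aggregation in Mine Planning

In open pit mining the nodes are blocks of earth and the closures are pits. Planners merge blocks to obtain a model of manageable size, and would like to reuse that model to compare sizes of fleet and plant. The basic case has two capacities, one for mining and one for processing.

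With a single capacity, the optimal pits for different prices of that capacity are nested, and the shells between them are good aggregates for every $d$. Our question is what it costs to obtain the same guarantee with more constraints.

#### 1.1.3 Previous Work

Nested pits go back to Lerchs and Grossmann [LG65]. Bounds on the loss caused by a given aggregation are due to Zipkin [Z80]. Boland et al. [BDFG09] and Bienstock and Zuckerberg [BZ15] refine aggregates using dual prices; see also [MEG18]. Corollary 31 of [BZ15] shows that an extreme point has at most $q$ distinct fractional values, so $q+2$ parts suffice for any one $d$.

When $d$ varies, the number of relevant closures can be exponential in the size of the graph. This follows from Carstensen's parametric minimum cut examples [C83] for one constraint with mixed signs, and from those of Allman, Lo and McCormick [ALM22] for two capacities. That difficulty disappears under approximation. Polynomially many closures suffice, by the theorem of Bronshtein and Ivanov [BI75] in our setting, and by [HHRT22] for multiplicative approximation of parametric cuts.

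These results count solutions. We count the pieces into which the solutions cut the node set, and we know of no earlier study of that quantity under approximation.

### 1.2 Overview

**Theorem 2** *For fixed $q$ and $\kappa$, as $\epsilon\to0$:*

*(a) $\log \mathrm{agg}_q(\epsilon)=\Theta(\epsilon^{-q/2})$ for every $q\ge1$.*

*(b) $\mathrm{agg}^+_1(\epsilon)=O(\epsilon^{-1/2})$.*

*(c) $\log \mathrm{agg}^+_2(\epsilon)=\Theta(\epsilon^{-2/3})$.*

*(d) For $q\ge3$, $\log \mathrm{agg}^+_q(\epsilon)$ is $\Omega(\epsilon^{-(q-1)/2})$ and $O(\epsilon^{-q(q-1)/(2q-1)})$.*

Part (b) and the upper bound in (a) follow quickly from known results. Our contribution is the remaining bounds. They show that the error guaranteed by $k$ aggregates, which is $O(k^{-2})$ with one capacity, becomes $\Theta((\log k)^{-3/2})$ when a second is added.

The exponent $2/3$ is not the obvious guess. For smooth data one would use a square grid of prices with $\epsilon^{-1/2}$ points on a side. The prices at which a given block is mined are bounded by a staircase, and counting staircases suggests the exponent $1/2$. The worst instances instead concentrate their complexity in a thin strip of prices, which a staircase can cross many times.

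### 1.3 Roadmap

Section 2 restates the problem in terms of prices. Section 3 proves the upper bounds, the main one by computing nested pits along random lines. Section 4 constructs the hard instances, and Section 5 lists what remains open.

## 2 Aggregation and the Lagrangian

For $\mu\in\mathbb R^q$ write $w_\mu=c-D^T\mu$, and let $L(\mu)$ be the largest weight $w_\mu(C)$ of a closure $C$. For a nonempty family $\mathcal C$ of closures, define $L_{\mathcal C}(\mu)$ by maximizing over $\mathcal C$ only. Define $z_{\mathcal C}(d)$ by replacing $X$ with the convex hull of $\mathcal C$. By LP duality,

$$z_{\mathcal C}(d)=\inf_{\mu\ge0}\ \big(L_{\mathcal C}(\mu)+\mu^Td\big).\tag{1}$$

We call $\mathcal C$ *$\epsilon$-universal* if $z_{\mathcal C}$ satisfies the inequality in Definition 1. Two nodes are in the same *atom* of $\mathcal C$ if they belong to the same members of $\mathcal C$. A *nest* is a family totally ordered by inclusion.

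**Observation 3** *The fewest parts in an $\epsilon$-universal partition equals the fewest atoms of an $\epsilon$-universal family.*

**Proof:** Convex combinations of members of $\mathcal C$ are constant on its atoms. Conversely, a point of $X$ that is constant on the parts of $\Pi$ is a convex combination of its upper level sets, which are closures and unions of parts. The family of all such closures has at most $|\Pi|$ atoms. ■

**Lemma 4** *Suppose that $\|c\|_1=\|D^j\|_1=1$ for all $j$, and $\epsilon\le1$. If $L_{\mathcal C}\ge L-\epsilon$ on $[0,3/\kappa]^q$, then $\mathcal C$ is $\epsilon$-universal.*

**Proof:** Let $d$ be admissible with witness $x^0$, and let $f(\mu)=L_{\mathcal C}(\mu)+\mu^Td$. On the box, $f\ge z(d)-\epsilon$ by weak duality. At a point of the box with some coordinate equal to $3/\kappa$,

$$f(\mu)\ \ge\ c^Tx^0+\mu^T(d-Dx^0)-\epsilon\ \ge\ -1+3-1\ =\ 1\ \ge\ f(0).$$

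By convexity along rays, $f\ge1\ge z(d)$ at every $\mu\ge0$ outside the box. Now use (1). ■

Let $C(\mu)$ be the smallest closure of weight $L(\mu)$. We recall the classical nesting property [LG65, T78].

**Lemma 5** *If $D\ge0$ and $\mu\le\mu'$, then $C(\mu')\subseteq C(\mu)$.*

**Proof:** The union of the two sets is a closure, so $C(\mu')\setminus C(\mu)$ has nonpositive weight at $\mu$, and hence at $\mu'$. The intersection is therefore optimal at $\mu'$, and so equals $C(\mu')$. ■

## 3 Upper Bounds

In this section we scale the data as in Lemma 4, assume $\epsilon\le1$, and put $B=3/\kappa$.

### 3.1 Arbitrary Side Constraints

The theorem of [BI75] states that a compact convex subset of the unit ball of $\mathbb R^k$ is within Hausdorff distance $\delta\le 1$ of the convex hull of $O_k(\delta^{-(k-1)/2})$ of its points.

**Lemma 6** *Every instance has an $\epsilon$-universal family of $O(\epsilon^{-q/2})$ closures of the form $C(\mu)$.*

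**Proof:** Apply the theorem, after scaling, to the convex hull of the vectors $(c(C(\mu)),D(C(\mu)))\in[-1,1]^{q+1}$, with $\delta$ a small multiple of $\epsilon$. Each point chosen is a convex combination of at most $q+2$ of these vectors. The corresponding closures satisfy the hypothesis of Lemma 4. ■

A family of $m$ sets has at most $2^m$ atoms, which gives the upper bound in Theorem 2(a). With one capacity the family is a nest and has at most $m+1$ atoms, which gives (b).

**Note:** If $G$ has no arcs, membership in $C(\mu)$ is decided by a hyperplane in the space $\mathbb R^{q+1}$ of node data. The number of atoms is then polynomial in $1/\epsilon$. Thus the exponential growth in Theorem 2 is caused by the precedences.

### 3.2 Covering the Prices

We will cover the prices by convex regions, each of which can be served by one closure, in such a way that few regions are small. The argument adapts the Macbeath region method [ELR70] and the volume duality between caps used in [AFM12].

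The *core* of a convex body is its image under scaling by $1/2$ about its centroid. Put $\lambda=2(q+2)$.

**Observation 7** *Let $f$ be affine and nonnegative on a convex body $S\subset\mathbb R^k$, where $k\le q+1$. If $y'$ is in the core of $S$, then $f\le\lambda f(y')$ on $S$.*

**Proof:** Let $o$ be the centroid. For $y\in S$ the point $o-(y-o)/k$ lies in $S$ (Minkowski–Radon), so $f(y)\le(k+1)f(o)$. Also $f(y')\ge f(o)/2$. ■

Let $\eta=\epsilon/\lambda^2$ and $Q=[-B,2B]^q$. The affine function $\ell_\nu(\mu)=w_\mu(C(\nu))$ lies below $L$ and touches it at $\nu$. For $\nu\in[0,B]^q$ define the convex body

$$S(\nu)=\{\mu\in Q:\ L(\mu)-\ell_\nu(\mu)\le\lambda\eta\}.$$

**Lemma 8** *If $\mu'$ is any point of the core of $S(\nu)$, then $\ell_{\mu'}\ge L-\epsilon$ throughout $S(\nu)$.*

**Proof:** The affine function $f=\ell_\nu+\lambda\eta-\ell_{\mu'}$ satisfies $f\ge L-\ell_{\mu'}\ge0$ on $S(\nu)$, and $f(\mu')\le\lambda\eta$. By Observation 7, $f\le\lambda^2\eta=\epsilon$ on $S(\nu)$. ■

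**Lemma 9** *The box $[0,B]^q$ is covered by finitely many sets $S_i=S(\nu_i)$ with*

$$\sum_i \frac1{\operatorname{vol}S_i}=O(\epsilon^{-q}).\tag{2}$$

**Proof:** Choose $\nu_1,\nu_2,\ldots$ in the box, each outside the sets of its predecessors, for as long as possible. Identify an affine function with its gradient and constant term, a point of $\mathbb R^{q+1}$. Define

$$M(\nu)=\{\ell\text{ affine}:\ \ell\le L\text{ on }Q,\ \ \ell(\nu)\ge L(\nu)-\eta\}.$$

*The union of these sets is small.* Let $\ell\in M(\nu)$ have gradient $g$. Comparing $\ell$ and $L$ at $\nu\pm Be_j$ gives $|g_j|\le1+\eta/B\le2$. The constant term of $\ell$ lies in $[\beta(g)-\eta,\beta(g)]$, where $\beta(g)=\min_{\mu\in Q}(L(\mu)-g^T\mu)$. So the union has volume at most $4^q\eta$.

*Each set is large.* Choose $s_1,\dots,s_q\in S(\nu)$ to maximize $\Delta=|\det(s_1-\nu,\dots,s_q-\nu)|$. Then $0<\Delta\le q!\operatorname{vol}S(\nu)$. Write

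$$\mu=\nu+\sum_k t_k(\mu)(s_k-\nu),\qquad \tau(\mu)=\max_k|t_k(\mu)|.$$

By Cramer's rule, $\tau\le1$ on $S(\nu)$. The function $L-\ell_\nu$ is convex, nonnegative and zero at $\nu$. It is therefore at least $\lambda\eta\tau$ at points of $Q$ with $\tau>1$, and at least $\eta(\tau-1)/2$ on all of $Q$. Hence $M(\nu)$ contains every function

$$\ell_\nu+\sum_k\alpha_kt_k-\alpha_0,\qquad |\alpha_k|\le\frac{\eta}{2q}\ \ (1\le k\le q),\quad \frac\eta2\le\alpha_0\le\eta.$$

It follows that $\operatorname{vol}M(\nu)\ge(\eta/q)^q\,\eta/(2\Delta)=\Omega(\eta^{q+1}/\operatorname{vol}S(\nu))$.

*The cores are disjoint.* Suppose that $i<k$ and some $\ell'$ in the core of $M(\nu_i)$ belongs to $M(\nu_k)$. The affine map $\ell\mapsto L(\nu_k)-\ell(\nu_k)$ is nonnegative on $M(\nu_i)$ and at most $\eta$ at $\ell'$. By Observation 7 it is at most $\lambda\eta$ at $\ell_{\nu_i}$. Then $\nu_k\in S_i$, contrary to its choice.

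Adding the volumes of the cores gives (2). Since $\operatorname{vol}S_i\le\operatorname{vol}Q$, the process stops, and at that point the box is covered. ■

### 3.3 Nested Pits Along Random Lines

Lemma 8 lets us choose the price for each region anywhere in its core. We use this freedom to put most of the prices on a few lines.

**Theorem 10** *Suppose $q\ge2$ and $D\ge0$, and let $m=\epsilon^{-q(q-1)/(2q-1)}$. There is an $\epsilon$-universal family that is a union of $O(m)$ nests and has $2^{O(m)}$ atoms.*

**Proof:** Draw an infinite sequence of independent lines as follows. Choose a coordinate axis uniformly, and take the parallel line through a uniform point of $Q$. Assign each $S_i$ to the first line that meets its core, and let $\mu_i$ be a point of the intersection. By Lemmas 4, 8 and 9, the closures $C(\mu_i)$ form an $\epsilon$-universal family.

Let $n_r$ be the number of regions assigned to line $r$. By Lemma 5 their closures form a nest, which has at most $1+n_r$ atoms. So

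$$Y=\sum_{r\ge1}\log_2(1+n_r)$$

bounds both the number of nonempty nests and the binary logarithm of the total number of atoms.

Let $p_i$ be the probability that a random line meets the core of $S_i$, and put $\gamma=q/(q-1)$. The Loomis–Whitney inequality [LW49] says that the product of the volumes of the $q$ coordinate projections of a body $S$ is at least $(\operatorname{vol}S)^{q-1}$. Taking the largest projection of the core gives $p_i=\Omega((\operatorname{vol}S_i)^{1/\gamma})$. In particular every region is assigned almost surely, and (2) gives

$$\sum_ip_i^{-\gamma}=O(\epsilon^{-q})=O(m^{\gamma+1}).$$

Uniformly in $p\in(0,1]$ we have $p^{\gamma+1}(1-p)^{r-1}=O(r^{-\gamma-1})$. So for some constant $K$,

$$\mathbf E\,n_r=\sum_ip_i(1-p_i)^{r-1}\le K(m/r)^{\gamma+1}.$$

By Jensen's inequality,

$$\mathbf E\,Y\le\sum_{r\ge1}\log_2\!\big(1+K(m/r)^{\gamma+1}\big)\le m\int_0^\infty\log_2(1+Ku^{-\gamma-1})\,du=O(m).$$

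Some sequence of lines therefore has $Y=O(m)$. ■

This proves the upper bounds in Theorem 2(c) and (d).

## 4 Lower Bounds

We no longer normalize the data. Write $[m]=\{1,\dots,m\}$.

### 4.1 Switches

**Definition 11 : Switch System.** *An $(m,W)$-switch system consists of a number $b>0$, prices $\mu^1,\dots,\mu^m\in[0,b]^q$, and, for each $J\subseteq[m]$, an instance $I_J$ with a distinguished node, its switch. A closure of $I_J$ is wrong at $p$ if it contains the switch and $p\notin J$, or omits the switch and $p\in J$. We require that in every $I_J$:*

*(1) $\|c\|_1\le W$ and $b\|D^j\|_1\le W$ for all $j$.*

*(2) Every closure that is wrong at $p$ has weight at most $L(\mu^p)-1$ at price $\mu^p$.*

**Lemma 12** *Given an $(m,W)$-switch system, there is an instance in which, for*

$$\epsilon\le\frac{1-\kappa}{16(q+2)W},$$

*every $\epsilon$-universal family has at least $2^{0.45m-1}$ atoms and cannot be covered by fewer than $m$ nests. This instance has $D\ge0$ if every $I_J$ does.*

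**Proof:** Let $M=2^mW/(1-\kappa)$. Take the disjoint union of the $I_J$ and one isolated node $o$, with $c_o=(q+1)M$ and $D^j_o=M/b$ for all $j$. Then $\|c\|_1\le(q+2)M$, so $\epsilon\|c\|_1\le2^m/16$.

Let $\mathcal C$ be $\epsilon$-universal and fix $p$. The node $o$ has positive weight at $\mu^p$, so it lies in $C^*=C(\mu^p)$. The vector $d=D(C^*)$ is admissible with witness $C^*\setminus\{o\}$, because

$$\kappa\|D^j\|_1\le\kappa(2-\kappa)M/b\le M/b.$$

By (1),

$$L_{\mathcal C}(\mu^p)\ \ge\ z_{\mathcal C}(d)-(\mu^p)^Td\ \ge\ L(\mu^p)-2^m/16.$$

Losses in different components add. So some $C_p\in\mathcal C$ is wrong at $p$ in at most $2^m/16$ of the $I_J$.

Let $P_J$ be the set of $p$ for which $C_p$ contains the switch of $I_J$. The average of $|P_J\triangle J|$ is at most $m/16$, so $|P_J\triangle J|\le m/8$ for at least half of the sets $J$. A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ points. Hence at least $2^{0.45m-1}$ different sets $P_J$ occur, and the corresponding switches lie in different atoms.

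Finally, suppose that $C_p\subseteq C_{p'}$ with $p\ne p'$. For each of the $2^m/4$ sets $J$ that contain $p$ but not $p'$, either $C_p$ is wrong at $p$ or $C_{p'}$ is wrong at $p'$. The two closures have at most $2^m/8$ errors between them, a contradiction. So no nest contains two of the $C_p$. ■

### 4.2 Two Capacities

The next construction stores an arbitrary $n\times n$ table of signs. One combination of the two prices selects a row, and each price separately bounds the column from one side. The table is held in nodes that consume no capacity, as in the selection problems of [R70].

**Theorem 13** *For every $n$ there is an $(n^2,O(n^3))$-switch system with $q=2$ and $D\ge0$.*

**Proof:** Put $b=24n^2$, and use the coordinates $\rho_1=12n^2-\mu_1$ and $\rho_2=12n^2-\mu_2$. We describe a node by its weight $\alpha_0+\alpha_1\rho_1+\alpha_2\rho_2$. Its column of $D$ is then $(\alpha_1,\alpha_2)$, and its objective coefficient is its weight at $\mu=0$.

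The prices are indexed by $(i,j)\in[n]^2$ and given by

$$\rho_1=12nj-i,\qquad \rho_2=3i-12nj.$$

The corresponding vectors $\mu$ lie in $[0,b]^2$. Given $J\subseteq[n]^2$, put $\xi_{ij}=1$ on $J$, $\xi_{ij}=-1$ off $J$, and $\xi_{0j}=0$. The instance $I_J$ has the following nodes, where $k,l\in[n]$ and $s$ is the switch.

| Node | Weight | Requires |
|---|---|---|
| $a_k$ | $9(\rho_1+\rho_2-2k+1)$ | nothing |
| $u_l$ | $18(\rho_1-12nl+6n)$ | nothing |
| $v_l$ | $18(\rho_2+12nl+6n)$ | nothing |
| $s$ | $4\rho_1-48n(n+1)$ | nothing |
| $r_l$ | $48n$ | $s,\ v_l$ |
| $y_{kl}$ | $4+\xi_{kl}-\xi_{k-1,l}$ | $s,\ a_k,\ u_l,\ v_l$ |

We have $D\ge0$, $\|D^1\|_1,\|D^2\|_1=O(n)$ and $\|c\|_1=O(n^3)$. So condition (1) of Definition 11 holds with $W=O(n^3)$.

Each $y_{kl}$ has weight between $2$ and $6$. At price $(i,j)$, substitution gives:

- $a_k$ has positive weight for $k\le i$, and weight at most $-9$ for $k>i$.
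- $u_l$ has positive weight for $l\le j$, and weight at most $-108n$ for $l>j$.
- $v_l$ has positive weight for $l\ge j$, and weight at most $-54n$ for $l<j$.

Let $P$ be the sum of the positive weights in these three groups. The best closure without $s$ has weight $P$.

Among closures with $s$, nothing is gained by including a negative node from these groups. Indeed, none of the following successive deletions lowers the weight.

- For $l>j$, delete $u_l$ and the nodes $y_{kl}$, which together weigh at most $6n$.
- For $l<j$, delete $v_l$, along with $r_l$ and the nodes $y_{kl}$, which together weigh at most $54n$.
- For $k>i$, delete $a_k$ and $y_{kj}$, which weighs at most $6$.

The best closure with $s$ therefore consists of $s$, the positive nodes of the three groups, the nodes $r_l$ with $l\ge j$, and the nodes $y_{kj}$ with $k\le i$. Its weight is

$$P+\big(48nj-4i-48n(n+1)\big)+48n(n-j+1)+(4i+\xi_{ij})\ =\ P+\xi_{ij}.$$

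This is condition (2). ■

Take $n$ to be a small multiple of $\epsilon^{-1/3}$ and apply Lemma 12. This completes Theorem 2(c), and with Theorem 10 it also gives the following.

**Corollary 14** *With two capacities, the worst case number of nests needed to form an $\epsilon$-universal family is $\Theta(\epsilon^{-2/3})$.*

### 4.3 Arbitrary Side Constraints

We now need $m=n^q$ with $W=O(n^2)$. For $q\ge3$ we cannot afford a node of unit weight for each entry of the table, so we store the table in the arcs. We use a pit in higher dimension whose slopes are confined to a given polytope. Its average slope lies in that polytope and can be read off from the boundary alone.

**Lemma 15** *Let $H,R$ be positive integers and let $0\in V\subseteq\mathbb Z^k\cap[-H,H]^k$. There is a directed graph, with a vector in $\mathbb R^k$ at each node, such that:*

*(i) The vectors sum to zero, and in each coordinate their absolute values sum to at most $4kH$.*

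*(ii) Every $v\in V$ is the sum over some closure.*

*(iii) The sum over any closure is within $2kH/R$ of $\operatorname{conv}V$ in the maximum norm.*

**Proof:** Let $E=\{0,\dots,R\}^k$, $T=kRH$, and $h(u)=\max_{v\in V}v^Tu\ge0$. The nodes are the pairs $(e,t)$ with $e\in E$ and integer $-T<t\le T$. Node $(e,t)$ requires $(e,t-1)$ and each $(e',t-h(e-e'))$, whenever these nodes exist. The closures are exactly the sets $\{(e,t):t\le f(e)\}$, where $f:E\to[-T,T]$ is integer valued and

$$f(e)-f(e')\le h(e-e')\qquad\forall e,e'\in E.\tag{3}$$

Put $\theta=1/(R(R+1)^{k-1})$. Coordinate $j$ of the vector at $(e,t)$ is $\theta$ if $e_j=R$, is $-\theta$ if $e_j=0$, and is zero otherwise. This gives (i). Coordinate $j$ of the sum over a closure is

$$\frac1R\Big(\operatorname*{mean}_{e:\,e_j=R}f(e)-\operatorname*{mean}_{e:\,e_j=0}f(e)\Big).\tag{4}$$

The choice $f(e)=v^Te$ proves (ii).

For (iii), use the McShane extension $F(y)=\min_{e\in E}(f(e)+h(y-e))$. It agrees with $f$ on $E$ by (3), and it satisfies $F(y)-F(y')\le h(y-y')$. Thus $\nabla F\in\operatorname{conv}V$ almost everywhere, and the mean of $\nabla F$ over $[0,R]^k$ lies in $\operatorname{conv}V$.

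Coordinate $j$ of that mean is given by (4), with the discrete means replaced by the means of $F$ over the two facets. The map $y\mapsto\lfloor y(R+1)/R\rfloor$ sends the uniform distribution on $[0,R]$ to that on $\{0,\dots,R\}$, and moves each point by at most $1$. So each replacement changes a mean by at most $kH$. ■

**Theorem 16** *For every $q\ge1$ and every $n$ there is an $(n^q,O(n^2))$-switch system with $q$ side constraints and $b=1$.*

**Proof:** For $p\in[n]^q$ let $\mu^p=p/n$. For $p\in[n]^q\cup\{0\}$ let $v_p=(-2|p|^2,\,-4np)\in\mathbb Z^{q+1}$, where $|\cdot|$ is the Euclidean norm. We read such a vector as an objective coefficient followed by a column of $D$. At price $\mu^p$, the vector $v_{p'}$ has weight

$$2|p|^2-2|p-p'|^2.\tag{5}$$

Given $J\subseteq[n]^q$, apply Lemma 15 with $k=q+1$, $H=4qn^2$ and $R=2k^2H$ to

$$V_0=\{0\}\cup\{v_p:p\in[n]^q\setminus J\}\quad\text{and}\quad V_1=\{0\}\cup\{v_p:p\in J\}.$$

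Call the resulting graphs $G_0$ and $G_1$. Add a switch with zero data that requires every node of $G_0$ and is required by every node of $G_1$. Condition (1) holds with $W=8kH$.

A closure without the switch is a closure of $G_0$. A closure with the switch consists of the switch, all of $G_0$ (whose sum is zero), and a closure of $G_1$. By (ii) and (5), some closure has weight $2|p|^2$ at $\mu^p$. By (iii) and (5), a closure that is wrong at $p$ has weight at most

$$2|p|^2-2+k\cdot 2kH/R=2|p|^2-1.\qquad ■$$

Taking $n$ to be a small multiple of $\epsilon^{-1/2}$ in Lemma 12 completes Theorem 2(a).

### 4.4 More Capacities, and Block Models

**Lemma 17** *An $(m,W)$-switch system with $q-1$ side constraints and $b=1$ yields an $(m,O(W))$-switch system with $q$ capacities on the same graphs.*

**Proof:** For a node with objective coefficient $c_i$ and column $D_i$, let $t_i=\|D_i\|_\infty$. Give it the coefficient $c_i+qt_i$ and the nonnegative column $(D_i+t_i\mathbf 1,\ t_i)$. Replace each price $\mu$ by $(\mu,\ q-\mathbf 1^T\mu)\in[0,q]^q$. No weight changes, and $\sum_it_i\le qW$. ■

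With Theorem 16 and Lemma 12, this proves the lower bound in Theorem 2(d). The proof of Theorem 2 is complete.

The graphs used so far do not come from three dimensional slope constraints. A weaker exponential bound holds for graphs that do, provided blocks with zero data are allowed.

**Corollary 18** *With two capacities, $2^{\Omega(\epsilon^{-1/2})}$ aggregates can be necessary when $G$ is a disjoint union of paths. The same holds for three dimensional block models with any fixed positive slope angle, if blocks may have zero value and zero consumption.*

**Proof:** In Theorem 16 with $q=1$, replace $G_0$ and $G_1$ by paths. Let the successive closures of each have sums $0$, then the relevant $v_p$ in increasing order of $p$, then $0$ again. Both coordinates of $v_p$ are monotone in $p$, so (i)–(iii) hold. After redundant arcs are removed, each $I_J$ is a path. Now apply Lemmas 17 and 12.

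For the second statement, place the paths as vertical columns, so far apart that no block of one column requires a block of another. Give all other blocks zero data. Every closure of the columns extends to a closure of the model with the same data. An $\epsilon$-universal family for the model therefore restricts to one for the columns, with no more atoms. ■

## 5 Further Work

The main gap is Theorem 2(d). For three capacities the exponent lies between $1$ and $6/5$, and we do not know its value. We also do not know whether the exponent $2/3$ is attained by three dimensional slope constraints, for which Corollary 18 gives only $1/2$.

Our hard instances have exponentially many nodes, as they must, and they say nothing about a typical orebody. They do show that the dependence of the partition on $d$ in [BZ15] cannot in general be removed at polynomial cost in $1/\epsilon$, even though a polynomial list of closures serves all admissible $d$ at once (Lemma 6). It would be useful to find conditions on a deposit under which such a list can be chosen with few atoms.
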